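# A short global convergence proof for an affine scaling derivative-free cubic regularization algorithm whose filter records increases of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of He, Wang and Zhu (Filomat 39:17, 2025, Theorem 3.11) asserts that the scaled model gradients of their filter algorithm for bound constrained optimization tend to zero. We show that this is false for the filter update as printed: the algorithm can cycle on a strongly convex function of one variable. We then give a short, self-contained proof under one added condition, that the filter is augmented at all but finitely many of the iterations where the objective increases. This holds for every eventually monotone run, and for every run if a standard filter update is used. As in the original analysis, the run is infinite and the acceptance tests refer to the iterates actually generated. We keep the original assumptions of bounded iterates and positive semidefinite scaled model Hessians, and the assumption on the regularization parameters. Nondegeneracy and the accuracy condition on the subproblem are not needed.

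*2020 Mathematics Subject Classification.* 65K05, 90C30, 90C56.

*Keywords.* Cubic regularization, affine scaling, derivative-free optimization, line search filter, global convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad x\in\Omega=\{x: l\le x\le u\}, \tag{1}$$

where $l<u$, the bounds may be infinite, and only values of the smooth function $f$ are available.

He, Wang and Zhu [9] proposed an algorithm for (1), called DFFARC. It combines the affine scaling of Coleman and Li [2], the adaptive cubic regularization of Cartis, Gould and Toint [1], and fully quadratic interpolation models [4]. Its closest predecessors are the methods of Huang and Zhu [10] and of Li and Zhu [11]. Steps are accepted by means of a filter, a device introduced by Fletcher and Leyffer [6] and applied to gradients by Gould, Sainvitu and Toint [8]. Wächter and Biegler [12] analyzed filters with a line search. Gonzaga, Karas and Vanti [7] studied a filter that is augmented exactly when the objective fails to decrease.

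The main result of [9], Theorem 3.11, states that the norm $h_k$ of the scaled model gradient tends to zero. The argument given there is the only one we know. It comes after ten lemmas, and it uses Cauchy decrease estimates, an upper bound on the regularization parameter, an analysis of steps to the boundary, and three cases according to how often the filter is augmented.

That theorem needs a correction. The proof of [9, Lemma 3.8] overlooks runs that alternate between the two acceptance tests. The proof of the theorem itself uses monotonicity and convergence of $\{f(x_k)\}$, which the algorithm does not guarantee. Proposition 4.1 below gives a run that satisfies all the stated hypotheses and has $h_k\ge4$ for every $k$. We therefore add the condition that the filter is augmented when $f$ increases, with at most finitely many exceptions. With this addition and a subset of the original hypotheses, Theorem 3.3 gives the full conclusion $\lim_k h_k=0$.

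The proof is short because it does not try to show that the cubic model produces good steps. It uses only an upper bound on their length, and obtains all the progress from the fact that they were accepted.

Section 2 recalls the algorithm, Section 3 contains the convergence proof, and Section 4 gives the counterexample. The local convergence results of [9] are not considered. All norms are Euclidean.

## 2. Description of the algorithm

### 2.1. Affine scaling

For $x\in\Omega$ put $a_i(x)=x_i-l_i$ and $b_i(x)=u_i-x_i$, replacing either by $1$ if the corresponding bound is infinite. For $g\in\mathbb R^n$, let $W(x,g)$ be the diagonal matrix with $i$th entry $\sqrt{a_i(x)}$ if $g_i\ge0$ and $\sqrt{b_i(x)}$ if $g_i<0$. The Coleman–Li scaling is given by $D(x)^{-1}=W(x,\nabla f(x))$. Although $W$ may be discontinuous, the product

$$[W(x,g)g]_i=\sqrt{a_i(x)}\,\max\{g_i,0\}+\sqrt{b_i(x)}\,\min\{g_i,0\} \tag{2}$$

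is continuous in $(x,g)$. Hence, for $f\in C^1$, the function

$$\chi(x)=\|D(x)^{-1}\nabla f(x)\|$$

is continuous on $\Omega$. By (2), its zeros are the first-order stationary points of (1).

### 2.2. The derivative-free cubic model

At an interior iterate $x_k$, a quadratic model interpolates $f$ at points of the ball $B(x_k,\Delta_k)$. Let $g_k$ and $H_k$ be its gradient and Hessian at $x_k$. The models are fully quadratic. Of this property we use only the bound

$$\|g_k-\nabla f(x_k)\|\le\kappa_{eg}\Delta_k^2, \tag{3}$$

with $\kappa_{eg}$ independent of $k$. Write

$$\bar D_k^{-1}=W(x_k,g_k),\qquad \hat g_k=\bar D_k^{-1}g_k,\qquad h_k=\|\hat g_k\|,\qquad f_k=f(x_k).$$

Thus $h_k$ is the number denoted by $\|h(x_k)\|$ in [9]. With $\hat d=\bar D_kd$, the cubic model is

$$\varphi_k(d)=\hat g_k^T\hat d+\tfrac12\hat d^T\hat H_k\hat d+\tfrac13\sigma_k\|\hat d\|^3. \tag{4}$$

Here $\hat H_k=\bar D_k^{-1}H_k\bar D_k^{-1}+\operatorname{diag}\{g_k\}\bar J_k$, where $\bar J_k$ is the Jacobian of the functions $a_i$ or $b_i$ selected in $W(x_k,g_k)$.

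### 2.3. The line search filter

Fix $\gamma_h,\gamma_f\in(0,1)$. A new point, obtained with step size $\alpha_k$, is *acceptable* if $(h_{k+1},f_{k+1})$ lies outside the filter $\mathcal F_k\subset\mathbb R^2$ and at least one of the following tests holds:

$$h_{k+1}\le(1-\gamma_h)h_k, \tag{5}$$

$$f_{k+1}\le f_k-\gamma_f\alpha_kh_k^2. \tag{6}$$

Initially $\mathcal F_0=\{(h,f):h\ge h_{\max}\}$ with $h_{\max}>h_0$. At iteration $k$ the filter is either kept or *augmented* to

$$\mathcal F_{k+1}=\mathcal F_k\cup\{(h,f):h\ge(1-\gamma_h)h_k,\ f\ge f_k-\gamma_f\alpha_kh_k^2\}. \tag{7}$$

We write $\mathcal A$ for the set of iterations at which it is augmented.

### 2.4. Algorithm DFFARC

The data include an interior point $x_0$, numbers $\sigma_0>0$ and $\Delta_0\in(0,1]$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1\le\gamma_2<2$. We summarize iteration $k$, keeping the step numbers of [9].

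- **Steps 1–2.** Build the model. Stop if $h_k$ does not exceed the tolerance.
- **Step 3.** Find $d_k$ with $\varphi_k(d_k)\le\min_{\zeta\ge0}\varphi_k(-\zeta\bar D_k^{-2}g_k)$.
- **Step 4.** Backtrack from $1$ to a feasible, acceptable step size $\alpha_k$. Put $s_k=\theta_k\alpha_kd_k$, where $\theta_k\in(0,1]$ equals $1$ unless a step back from the boundary is needed.
- **Step 5.** While $\Delta_k>\min\{h_k,\|\bar D_ks_k\|\}$, shrink $\Delta_k$ by a fixed factor and recompute the model and the step.
- **Steps 6–7.** Put $x_{k+1}=x_k+s_k$ and $\rho_k=(f_k-f_{k+1})/(-\varphi_k(s_k))$. Let $\sigma_{k+1}$ be $\gamma_1\sigma_k$ if $\rho_k>\eta_2$, $\gamma_2\sigma_k$ if $\rho_k<\eta_1$, and $\sigma_k$ otherwise.
- **Step 8.** Augment the filter if both (5) and (6) fail.
- **Step 9.** Begin the next iteration with radius $\Delta_k$.

We adopt two conventions from the analysis in [9]. First, the tolerance is zero and the algorithm generates an infinite sequence. Second, the acceptance conditions hold for the pairs $(h_k,f_k)$ actually generated, that is, after any step back or model refinement. They are used in this way in [9, (44), (51), (58)].

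Apart from (3) and the acceptance conditions, we need only the following consequences of Steps 3, 4, 5 and 9:

$$\varphi_k(d_k)\le0,\qquad x_{k+1}-x_k=\theta_k\alpha_kd_k,\qquad \Delta_{k+1}\le\Delta_k\le\min\{h_k,\alpha_k\|\hat d_k\|\}, \tag{8}$$

with $\theta_k,\alpha_k\in(0,1]$. The filter enters only through the implication

$$k\in\mathcal A,\ j>k\quad\Longrightarrow\quad h_j\le(1-\gamma_h)h_k\ \text{ or }\ f_j\le f_k-\gamma_f\alpha_kh_k^2. \tag{9}$$

For $j=k+1$ this is (5) or (6). For $j\ge k+2$ it follows from (7), because $(h_j,f_j)\notin\mathcal F_{j-1}\supseteq\mathcal F_{k+1}$.

## 3. Global convergence analysis

In this section the set $\mathcal A$ may be determined by Step 8 or by any other rule.

**Assumption 3.1.** *The function $f$ is continuously differentiable, and the iterates lie in a compact subset of $\Omega$.*

**Assumption 3.2.** *Every $\hat H_k$ is positive semidefinite.*

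**Assumption 3.3.** *We have $\sigma_k\ge\sigma_{\min}>0$ for all $k$. If the whole sequence $\{\alpha_k\}$ tends to zero, then $\sigma_k\to\infty$.*

**Assumption 3.4.** *All but finitely many indices $k$ with $f_{k+1}>f_k$ belong to $\mathcal A$.*

The first three assumptions are contained in Assumptions 3.1, 3.2, 3.4 and 3.6 of [9]. The fourth is the added condition. It holds for the printed algorithm whenever $\{f_k\}$ is eventually nonincreasing. It holds for every run if the filter is augmented whenever $f$ fails to decrease, as in [7], or whenever (6) fails, in analogy with [12], or at every iteration.

Let $X\subseteq\Omega$ be a compact convex set containing the iterates. Let $\kappa_g$ bound $\|\nabla f\|$ on $X$, and let $\kappa_D$ bound all $\sqrt{a_i}$ and $\sqrt{b_i}$ on $X$. By (2), the map $g\mapsto W(x,g)g$ is $\kappa_D$-Lipschitz for $x\in X$. So (3) gives

$$|h_k-\chi(x_k)|\le\kappa_D\kappa_{eg}\Delta_k^2. \tag{10}$$

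In particular, the pairs $(h_k,f_k)$ are bounded. From (4), (8) and Assumption 3.2 we have $0\ge-h_k\|\hat d_k\|+\frac13\sigma_k\|\hat d_k\|^3$. This gives the usual step bound for cubic regularization (cf. [1, 10]):

$$\|\hat d_k\|\le\sqrt{3h_k/\sigma_k},\qquad \|d_k\|\le\kappa_D\sqrt{3h_k/\sigma_k}. \tag{11}$$

The first lemma says that short steps cannot change $h_k$ much.

**Lemma 3.1.** *Let Assumptions 3.1–3.3 hold. For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for all $p<j$,*

$$|h_j-h_p|\ge\varepsilon\quad\Longrightarrow\quad\sum_{k=p}^{j-1}\alpha_k\sqrt{h_k}\ge\delta(\varepsilon).$$

*Proof.* Denote the sum by $t$ and put $C=\sqrt{3/\sigma_{\min}}$. By (8) and (11), we have $\|x_j-x_p\|\le\kappa_DCt$ and $\Delta_j\le\Delta_p\le Ct$. If $\omega$ is the modulus of continuity of $\chi$ on $X$, then (10) yields

$$|h_j-h_p|\le\omega(\kappa_DCt)+2\kappa_D\kappa_{eg}C^2t^2.$$

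The right-hand side depends only on $t$ and tends to zero with $t$. □

The second lemma replaces the monotonicity of $\{f_k\}$. The first half of its proof is the classical filter argument (see [5]). The second half uses an observation from the feasibility proof in [12], which also appears in [9]: a filter entry with small $h$ bounds $f$ at all later iterates with larger $h$.

**Lemma 3.2.** *Let Assumptions 3.1–3.4 hold. For each $\varepsilon>0$ there is $N$ such that $f_j\le f_p$ whenever $N\le p\le j$ and $h_j\ge\varepsilon$.*

*Proof.* We first show that $U=\{k:f_{k+1}>f_k,\ h_k\ge\varepsilon\}$ is finite. For $k\in U$ the test (6) fails, so (5) gives $h_k-h_{k+1}\ge\gamma_h\varepsilon$. By Lemma 3.1,

$$\gamma_f\alpha_kh_k^2\ge\mu:=\gamma_f\varepsilon^{3/2}\delta(\gamma_h\varepsilon)>0.$$

If $U$ were infinite, then $U\cap\mathcal A$ would be infinite by Assumption 3.4. Since the pairs $(h_k,f_k)$ are bounded, it would contain indices $k<j$ with $|h_j-h_k|<\gamma_h\varepsilon$ and $|f_j-f_k|<\mu$. This contradicts (9).

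Take $N$ larger than all members of $U$ and all the exceptions in Assumption 3.4. Fix $j\ge N$ with $h_j\ge\varepsilon$, and use downward induction on $p$, starting from $p=j$. Suppose that $N\le p<j$ and $f_j\le f_{p+1}$. If $f_{p+1}\le f_p$, then $f_j\le f_p$. Otherwise $p\in\mathcal A$ and $h_p<\varepsilon\le h_j$, so (9) gives $f_j\le f_p$. □

**Theorem 3.3.** *Consider an infinite run with the conventions of Section 2.4, and let Assumptions 3.1–3.4 hold. Then*

$$\lim_{k\to\infty}h_k=0\qquad\text{and}\qquad\lim_{k\to\infty}\|D(x_k)^{-1}\nabla f(x_k)\|=0.$$

*In particular, every limit point of $\{x_k\}$, degenerate or not, is a first-order stationary point of (1).*

*Proof.* Suppose that $\bar h=\limsup_kh_k>0$. Choose $c$ with $(1-\gamma_h)\bar h<c<\bar h$, and consider the infinite set

$$K=\{k:h_{k+1}>c\}.$$

For $k\in K$, either $h_k\ge c/2$, or Lemma 3.1 gives $\sqrt{h_k}\ge\alpha_k\sqrt{h_k}\ge\delta(c/2)$. Hence there is $\varepsilon>0$ with $h_k\ge\varepsilon$ for all $k\in K$.

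For large $k$ we have $(1-\gamma_h)h_k<c$. Thus (5) fails for large $k\in K$, and (6) gives

$$f_{k+1}\le f_k-\gamma_f\varepsilon^2\alpha_k\qquad\text{for all large }k\in K. \tag{12}$$

If $k<j$ are large consecutive members of $K$, then $f_j\le f_{k+1}$ by Lemma 3.2, and so $\gamma_f\varepsilon^2\alpha_k\le f_k-f_j$. These inequalities telescope and $\{f_k\}$ is bounded. Therefore

$$\sum_{k\in K}\alpha_k<\infty. \tag{13}$$

We next show that $K$ contains all large integers, by the level-crossing argument familiar from trust-region theory [3]. If it does not, then $h_p\le c$ for infinitely many $p$. Let $j$ run through a subsequence with $h_j\to\bar h$, and let $p$ be the last index before $j$ with $h_p\le c$. Then $p\to\infty$, and for large $j$ the indices $p,\dots,j-1$ all belong to $K$. By (13) and the boundedness of $\{h_k\}$,

$$\sum_{k=p}^{j-1}\alpha_k\sqrt{h_k}\to0.$$

But $h_j-h_p\ge(\bar h-c)/2$ for large $j$, contrary to Lemma 3.1.

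It now follows from (13) that the whole sequence $\{\alpha_k\}$ tends to zero. So $\sigma_k\to\infty$ by Assumption 3.3, and $d_k\to0$ by (11). On the other hand, (12) and the mean value theorem give

$$\gamma_f\varepsilon^2\alpha_k\le f_k-f_{k+1}\le\kappa_g\alpha_k\|d_k\|$$

for all large $k$. Dividing by $\alpha_k$, we obtain a contradiction.

Hence $h_k\to0$. Since $\Delta_k\le h_k$, (10) gives $\chi(x_k)\to0$. The last assertion follows from the continuity of $\chi$. □

**Remark 3.4.** The proof uses neither the ratio $\rho_k$ nor the rule for updating $\sigma_k$. Of Step 3 it uses only $\varphi_k(d_k)\le0$, so no Cauchy decrease estimate or accuracy condition [9, Assumption 3.5] is involved.

## 4. A counterexample for the printed filter update

Step 4 accepts a point only if (5) or (6) holds, whereas Step 8 augments the filter only if both fail. Nothing then prevents the iterates from reducing $f$ and $h$ in turn. This is the kind of cycle that a filter is meant to exclude [12], and it does occur.

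**Proposition 4.1.** *There are a strongly convex function $f\in C^\infty(\mathbb R)$ and admissible parameters for which DFFARC, with Step 8 as printed, generates the iterates $1,0,1,0,\dots$ with $h_k=4,8,4,8,\dots$. This run satisfies all hypotheses of [9, Theorem 3.11]. In particular, Assumption 3.4 cannot be omitted from Theorem 3.3.*

*Proof.* Take $n=1$, $l=-\infty$ and $u=+\infty$, as [9] permits. Then $\bar D_k=1$, $\bar J_k=0$, and every point is nondegenerate. Let $\psi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,\frac1{20}]$ and to $0$ on $[\frac1{10},\infty)$. Define $f$ by

$$f(0)=0,\qquad f'(x)=3+x-(11-5x)\psi(x).$$

Then $f''=1+5\psi-(11-5x)\psi'\ge1$, and both $f''$ and $f'''$ are bounded. Moreover,

$$f(1)-f(0)\ge\tfrac72-\tfrac{11}{10}=\tfrac{12}5. \tag{14}$$

Choose

$$x_0=1,\quad\sigma_0=3,\quad\Delta_0=\tfrac1{20},\quad h_{\max}=10,$$

$$\gamma_1=\tfrac23,\quad\gamma_2=\tfrac32,\quad\eta_1=0.01,\quad\eta_2=0.9,\quad\gamma_f=\gamma_h=10^{-5}.$$

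The other parameters play no role. We have $f'(x)=6x-8$ on $B(0,\Delta_0)$ and $f'(x)=x+3$ on $B(1,\Delta_0)$. So the quadratic interpolation models on these balls are exact. In one dimension, with a convex cubic model, Step 3 forces $d_k$ to be the minimizer of $\varphi_k$.

Suppose that $(x_k,\sigma_k)=(1,3)$. Then $h_k=4$ and

$$\varphi_k(d)=4d+\tfrac12d^2+|d|^3,\qquad d_k=-1,\qquad\varphi_k(d_k)=-\tfrac52.$$

The trial point $0$ has $h=8<h_{\max}$, and it satisfies (6) by (14). It is accepted with $\alpha_k=1$. Also $\rho_k\ge\frac{24}{25}>\eta_2$, so $(x_{k+1},\sigma_{k+1})=(0,2)$.

Suppose that $(x_k,\sigma_k)=(0,2)$. Then $h_k=8$ and

$$\varphi_k(d)=-8d+3d^2+\tfrac23|d|^3,\qquad d_k=1,\qquad\varphi_k(d_k)=-\tfrac{13}3.$$

The trial point $1$ has $h=4<h_{\max}$, and it satisfies (5). It is accepted with $\alpha_k=1$. By (14) we have $\rho_k<0$, so $(x_{k+1},\sigma_{k+1})=(1,3)$.

In both cases $\Delta_0<\min\{h_k,|s_k|\}$ and one of the tests holds. Hence Step 5 never changes the radius, Step 8 never changes the filter, and the cycle repeats forever. No step back or model refinement takes place.

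It remains to check the assumptions of [9], in the numbering used there. Assumptions 2.1 and 3.1 hold because $f$ is bounded below and $f'$, $f''$ are Lipschitz. Assumptions 3.2 and 3.3 hold because the scaling is the identity and both iterates lie in the compact level set $\{f\le f(x_0)\}$. Assumption 3.4 holds because $\hat H_k\in\{1,6\}$, and Assumption 3.5 because $\varphi_k'(d_k)=0$. Assumption 3.6 holds because $\sigma_k\ge2$ and $\alpha_k=1$ for all $k$. □

If the increase of $f$ in the step from $0$ to $1$ is recorded by (7), then the pair $(8,f(0))$ enters the filter and the cycle is broken.

## 5. Conclusions

The global convergence theorem of [9] does not hold with the filter update as printed. Its full conclusion holds once the filter records all but finitely many increases of the objective, which a one-line change to Step 8 ensures. The proof then needs only a bound on the step length, the continuity of the scaled gradient, and the acceptance conditions. Like the original theorem, ours concerns infinite runs and takes the relation between $\alpha_k$ and $\sigma_k$ in Assumption 3.3 as a hypothesis.
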